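# On the Limits of Rate-Only Stability Conditions for the Slotted-Aloha Protocol with Independent Batch Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the linear stability condition for slotted Aloha due to Kompalli and Mazumdar (arXiv:0906.0958) can be improved when only the arrival rates are known. We consider $J$ queues with a fixed common attempt probability $p$, fed by mutually independent i.i.d. batch arrival streams. Stability requires the $j$th largest rate to be at most $p(1-p)^{j-1}$, and the linear condition guarantees a fraction of order $1/J$ of these bounds. We show that the largest fraction that guarantees stability for all batch distributions is

$$\varphi_J=\exp\Big(-\sqrt{2\ln\tfrac1{1-p}\,\ln J}\Big),$$

up to constant factors that depend only on $p$. We also show that the linear region can be enlarged by a factor of order $J\varphi_J$ in some direction, and by no larger order in any direction. Our unstable examples have Bernoulli arrivals at all but $O(\sqrt{\ln J})$ queues. For unequal attempt probabilities in a fixed compact subinterval of $(0,1)$, the best fraction is $\exp(-\Theta(\sqrt{\ln J}))$.

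## 1 Introduction

In the slotted-Aloha protocol, $J$ buffered stations share a collision channel, and station $j$ transmits with a fixed probability $p_j$ whenever it holds a packet. With more than two stations, stability depends on the distributions of the arrivals as well as on their rates. Since these distributions are seldom known, it is natural to ask how much can be guaranteed from the rates alone.

Tsybakov and Mikhailov [1] found the stability region for $J=2$ in 1979. In 1988, Rao and Ephremides [2] obtained inner bounds for larger $J$ from dominant systems, in which some queues keep transmitting when they are empty. In 1994, Szpankowski [3] characterized the region through stationary probabilities of such systems, which are not known explicitly in general. Borst, Jonckheere and Leskelä [4] later extended this approach to other monotone systems of coupled queues. In 1999, Luo and Ephremides [5] ranked the queues by $\lambda_j(1-p_j)/p_j$, where $\lambda_j$ is the arrival rate, and used the ranks to derive inner and outer bounds. In 2008, Bordenave, McDonald and Proutiere [6] proved that a mean field approximation, which depends only on the rates, is asymptotically exact when the attempt probabilities are of order $1/J$.

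In 2009, Kompalli and Mazumdar [7] (see also [8]) generalized a positive recurrence criterion of Rosberg [9]. They deduced a sufficient condition that is linear in the rates and applies to arbitrary i.i.d. batch arrivals. Ganesan [10] gave another linear condition for independent batch arrivals in 2017.

To see what the condition of [7] leaves open, let every attempt probability equal $p$, write $\bar p=1-p$, and suppose that $\lambda_1\ge\dots\ge\lambda_J$. Stability requires $\lambda_j\le p\bar p^{\,j-1}$ for every $j$. For the rates $\lambda_j=c\,p\bar p^{\,j-1}$, the condition of [7] holds only when $c=O(1/J)$, and that of [10] only when $c$ is exponentially small. One might hope that a better argument would allow a constant $c$, as the mean field approximation suggests.

Our main contribution is to show that, for independent arrival streams and fixed $p$, the best possible $c$ is of order $\varphi_J$. For $p=1/2$ this is $2^{-\sqrt{2\log_2J}}$. The loss can therefore be made smaller than every positive power of $J$, but not as small as a power of $\ln J$. The result has two halves:

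- If the *maximum* of the ratios $\lambda_j/(p\bar p^{\,j-1})$ is at most a small multiple of $\varphi_J$, then the system is stable for all batch distributions.
- If the *average* of these ratios is at least a large multiple of $\varphi_J$, then the system is unstable for some bounded batch distributions.

To our knowledge, no earlier explicit condition for general independent batch arrivals has a loss sublinear in $J$, and no growing lower bound on the loss was known.

Three of our tools are borrowed. Induction over sets of saturated queues goes back to [2, 3]. Clearing the most recent arrivals first, to obtain bounds that involve only means, is the classical busy-period argument for the single-server queue. The minimal stationary regime is due to Loynes [11]. What is new is the multiscale family of dominant systems in Section 2.3 and the matching construction in Section 3.

The paper has two main parts. Section 2 sets up the model and proves the sufficient condition. Section 3 constructs the unstable examples, and Section 3.4 compares both results with the linear condition. Section 4 concludes.

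## 2 A Sufficient Condition for Stability with Subpolynomial Loss

### 2.1 Model

Let $J\ge2$, and write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$. In slot $n$, queue $j$ receives $\Lambda_j^n\in\mathbb Z_+$ packets, where $\mathsf E\Lambda_j^n=\lambda_j<\infty$. Its attempt variable $Y_j^n$ is Bernoulli with parameter $p_j\in(0,1)$, and $\bar p_j=1-p_j$. The $2J$ sequences $\Lambda_j$ and $Y_j$ are i.i.d. in time and mutually independent. The queue lengths evolve as

$$Q_j^{n+1}=Q_j^n+\Lambda_j^n-D_j^n,\qquad D_j^n=Y_j^n\,\mathbb I\{Q_j^n>0\}\prod_{k\ne j}\big(1-Y_k^n\,\mathbb I\{Q_k^n>0\}\big).\tag{1}$$

The system is *stable* if the Markov chain $\{Q^n\}$ has a stationary distribution. We denote by $\mathcal I$ the set of rate vectors $\lambda$ for which the system is stable under every choice of arrival distributions with these means.

For $A\subseteq[J]$, let $G(A)=\prod_{k\in A}\bar p_k$. Define the *rank* $x_j$ and the *load* $\rho_j$ of queue $j$ by

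$$x_j=\frac{\lambda_j\bar p_j}{p_j},\qquad \rho_j=\frac{\lambda_j}{p_jG([j-1])}=\frac{x_j}{G([j])}.$$

The loads depend on the numbering of the queues. We say that the queues are in *rank order* if $x_1\ge\dots\ge x_J$.

The region $\mathcal C$ of [7, Proposition 3.1] consists of those $\lambda$ for which, under some numbering,

$$\rho_m+\sum_{j>m}p_j\rho_j<1\qquad\text{for }1\le m\le J.\tag{2}$$

Our numbering is the reverse of the one used there. Finally, for $0<\theta<1$, let

$$\varphi_J(\theta)=\exp\Big(-\sqrt{2\ln(1/\theta)\,\ln J}\Big).$$

**Theorem 2.1** *Let $0<\alpha\le\beta<1$. There is a constant $a_0=a_0(\alpha,\beta)>0$ such that, for every $J\ge2$, if*

$$\alpha\le\bar p_j\le\beta\quad\text{and}\quad\rho_j\le a_0\,\varphi_J(\alpha)\qquad\text{for }1\le j\le J,$$

*then $\lambda\in\mathcal I$.* ∎

The proof uses a family of dominant systems, which we introduce first, together with three supporting lemmas.

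### 2.2 Dominant Systems

For $A\subseteq[J]$, let $\mathcal S(A)$ be the system (1) with $Q_j=\infty$ for $j\in A$. We call the queues in $A$ *saturated*. Their arrival distributions play no role in $\mathcal S(A)$. The original system is $\mathcal S(\emptyset)$. We use the following standard fact throughout.

**Lemma 2.1** *For fixed attempt variables, the map $Q\mapsto Q-D$ preserves the componentwise order on $(\mathbb Z_+\cup\{\infty\})^J$.*

*Proof:* Let $Q\le Q'$. If $Q_j<Q_j'$, then $Q_j-D_j\le Q_j'-1\le Q_j'-D_j'$. If $Q_j=Q_j'$, then $D_j\ge D_j'$, because every queue that is non-empty in $Q$ is non-empty in $Q'$. ∎

In the rest of this section we observe the system just after the departures, through the Markov chain $X^n=Q^n-D^n$. A *step* of this chain first adds the arrivals and then carries out the transmissions. For $\mathcal S(A)$, define the following two quantities.

- $H_A(z)$ is the expected number of steps until all queues outside $A$ are simultaneously empty, when they start with lengths $z_j$, $j\notin A$. Thus $H_A(0)=0$.
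- $R_A$ is the expected return time to this empty state, counting at least one step. Thus $R_{[J]}=1$.

If $R_\emptyset<\infty$, then $X$ has a stationary distribution, and hence so does $Q^{n+1}=X^n+\Lambda^n$. Let $\mathbf e_j$ denote the $j$th unit vector.

**Lemma 2.2** $\displaystyle R_A\le1+\sum_{j\notin A}\mathsf E\,H_A(\Lambda_j\mathbf e_j)$.

*Proof:* Start from the empty state. If no packet arrives outside $A$ in the first step, the return time is $1$. Otherwise, let $j$ be the least index outside $A$ with $\Lambda_j>0$, and condition on this index and on $\Lambda_j=b$. The conditioning event has probability at most $\mathsf P(\Lambda_j=b)$.

Because the streams are independent, the conditioned arrival vector outside $A$ is stochastically smaller than $b\mathbf e_j+\Lambda'$, where $\Lambda'$ is an unconditioned arrival vector. By Lemma 2.1, the conditional mean return time is at most $H_A(b\mathbf e_j)$. Summing over $j$ and $b\ge1$ gives the result. ∎

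For $j\notin A$, define

$$\gamma(A,j)=\frac{4\lambda_j}{p_jG(A)}.$$

**Lemma 2.3** *Let $j\notin A$ and $A'=A\cup\{j\}$. Suppose that $\sum_k\lambda_k\le1/2$, $R_{A'}\le2$ and $\gamma(A,j)<1$. Then*

$$H_A(z)\le\frac{1}{1-\gamma(A,j)}\left(H_{A'}(z)+\frac{4z_j}{p_jG(A)}\right).$$

*Proof:* We may assume that $H_{A'}(z)<\infty$. Run $\mathcal S(A)$ and $\mathcal S(A')$ from $z$ with the same inputs. Let $0\le\tau_0<\tau_1<\cdots$ be the times at which all queues outside $A'$ are empty in $\mathcal S(A')$. By Lemma 2.1, those queues are then empty in $\mathcal S(A)$ too. Let $N$ be the least $r\ge0$ such that queue $j$ of $\mathcal S(A)$ is empty at $\tau_r$, with $N=\tau_N=\infty$ if there is none. Then $H_A(z)\le\mathsf E\tau_N$.

Call the cycle $(\tau_{r-1},\tau_r]$ *successful* if, in its first step, no packet arrives outside $A'$, $Y_j=1$, and $Y_k=0$ for all $k\in A$. Given the past, this has probability at least $p_jG(A)/2$. Each successful cycle with $r\le N$ removes a packet from queue $j$ of $\mathcal S(A)$.

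Put $T=\mathsf E\tau_{N\wedge n}$. Wald's identity gives

$$T=H_{A'}(z)+R_{A'}\mathsf E(N\wedge n)\le H_{A'}(z)+2\,\mathsf E(N\wedge n).$$

The departures from queue $j$ cannot exceed its initial content plus its arrivals. Applying Wald's identity to the successes and to the arrivals, we obtain

$$\tfrac12p_jG(A)\,\mathsf E(N\wedge n)\le z_j+\lambda_jT.$$

Hence $T\le H_{A'}(z)+4z_j/(p_jG(A))+\gamma(A,j)T$. Solve for $T$ and let $n\to\infty$. ∎

**Corollary 2.1** *Let $j_1,\dots,j_{k+1}$ be distinct queues outside $A$, and let $j=j_{k+1}$. Put $A_0=A$, $A_i=A\cup\{j_1,\dots,j_i\}$ and $\gamma_i=\gamma(A_{i-1},j_i)$. Suppose that $\sum_l\lambda_l\le1/2$, and that $R_{A_i}\le2$ and $\gamma_i\le1/2$ for $1\le i\le k+1$. Then*

$$\mathsf E\,H_A(\Lambda_j\mathbf e_j)\le2\gamma_{k+1}\exp\Big(2\sum_{i=1}^k\gamma_i\Big).$$

*Proof:* Apply Lemma 2.3 along the chain of sets with $z=b\mathbf e_j$. Since $H_{A_{k+1}}(b\mathbf e_j)=0$,

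$$H_A(b\mathbf e_j)\le\frac{4b}{p_jG(A_k)}\prod_{i=1}^{k+1}(1-\gamma_i)^{-1}.$$

Now take expectations. Bound the last factor by $2$ and each of the others by $e^{2\gamma_i}$. ∎

### 2.3 Proof of Theorem 2.1

*Proof:* We construct a family of sets that contains $\emptyset$, and show that $R_A\le2$ for every set $A$ in the family.

**Scales.** Choose an integer $M\ge1$ with $\beta^{M/2}/(1-\sqrt\beta)\le1/2$, and put

$$\epsilon=\min\Big\{\frac{\ln(1/\beta)}{240},\frac1{100M}\Big\},\qquad K=\left\lceil\sqrt{\frac{2\ln J}{\ln(1/\alpha)}}\,\right\rceil,\qquad c=\epsilon\alpha^K.$$

Take $a_0=\epsilon\alpha$. The hypothesis then gives $\rho_j\le c$ for all $j$. In particular,

$$\sum_j\lambda_j\le c\sum_jp_jG([j-1])\le c\le\tfrac12.$$

Define integers $n_0>\dots>n_K>n_{K+1}=0$ by

$$n_K=M,\qquad n_s=\big\lceil2\alpha^{-(K-s)}\big\rceil\,n_{s+1}\quad(0\le s<K).$$

Then $n_0\ge\alpha^{-K(K+1)/2}\ge J$. The numbers $w_s=c\,\alpha^{-s}n_s$ satisfy

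$$w_K=\epsilon M,\qquad 2w_{s+1}\le w_s\le3\epsilon\,n_{s+1}\quad(0\le s<K).\tag{3}$$

For $u\ge1$, let $r(u)$ be the number of $s\in[K]$ with $n_s\ge u$. The function $r$ is non-increasing, and for $0\le s\le K$,

$$r(u)\le s\iff u>n_{s+1}.\tag{4}$$

**Admissible sets.** Call the elements $h_1<h_2<\cdots$ of $[J]\setminus A$ the *holes* of $A$. Let $t_u$ be the number of elements of $A$ that exceed $h_u$. We say that $A$ is *admissible* if $t_u\le r(u)$ for every hole $h_u$.

The empty set is admissible. Filling the first hole of an admissible set gives an admissible set, because $t_{u+1}\le r(u+1)\le r(u)$.

We prove that $R_A\le2$ for admissible $A$ by downward induction on $|A|$. The case $A=[J]$ is trivial. Fix an admissible $A\ne[J]$ and a hole $j=h_u$. There is a unique $s\in\{0,\dots,K\}$, which we call the *class* of this hole, such that

$$2n_{s+1}<u\le2n_s.$$

Put $g=n_{s+1}$ and $k=u-1-g$, so that $g\le k\le2n_s$. We shall apply Corollary 2.1 to the sequence $h_1,\dots,h_k,h_u$.

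The sets $A_1,\dots,A_k$ arise by repeatedly filling the first hole, so they are admissible. To check $A_{k+1}$, consider its $v$th hole.

- If $v>g$, this hole is $h_{k+v+1}$. The number of elements of $A_{k+1}$ above it is $t_{k+v+1}\le r(v)$.
- If $v\le g$, this hole is $h_{k+v}$, and the number of elements above it is $t_{k+v}+1$. Since $k+v>n_{s+1}\ge v$, (4) gives $t_{k+v}+1\le s+1\le r(v)$.

Hence $A_{k+1}$ is admissible as well, and the induction hypothesis gives $R_{A_i}\le2$ for $1\le i\le k+1$.

**The contribution of one hole.** For $i\le k$, the set $A_{i-1}$ consists of $[h_i-1]$ and $t_i$ further queues. The set $A_k$ omits exactly $g$ elements of $[h_u-1]$ and contains $t_u\le s$ queues beyond $h_u$. Therefore

$$\gamma_i\le4c\,\alpha^{-r(i)}\quad(i\le k),\qquad \gamma_{k+1}\le4c\,\alpha^{-s}\beta^{n_{s+1}}.$$

All of these are at most $4\epsilon\le1/2$. For each $s'>s$, at most $n_{s'}$ indices $i$ have $r(i)=s'$. So (3) gives

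$$\sum_{i=1}^k\gamma_i\le4\Big(2w_s+\sum_{s'=s+1}^{K}w_{s'}\Big)\le12w_s.$$

By Corollary 2.1,

$$\mathsf E\,H_A(\Lambda_j\mathbf e_j)\le8c\,\alpha^{-s}\beta^{n_{s+1}}e^{24w_s}.$$

**Summation.** There are at most $2n_s$ holes of class $s$. Lemma 2.2 therefore yields

$$R_A\le1+\sum_{s=0}^K16w_s\,e^{24w_s}\beta^{n_{s+1}}.$$

Since $w_K\le1/100$, the term $s=K$ is less than $1/2$. For $s<K$, (3) and the choice of $\epsilon$ bound the term by

$$e^{40w_s}\beta^{n_{s+1}}\le(e^{120\epsilon}\beta)^{n_{s+1}}\le\beta^{n_{s+1}/2}.$$

The integers $n_1,\dots,n_K$ are distinct and at least $M$, so these terms sum to at most $1/2$. Thus $R_A\le2$, which completes the induction. In particular $R_\emptyset\le2$, and the system is stable. ∎

**Remarks:** The proof needs only first moments of the batches, and the bound $R_\emptyset\le2$ is uniform over their distributions. The exponent in $\varphi_J$ comes from the relations $c\approx\alpha^K$ and $J\approx\alpha^{-K^2/2}$. The next section shows that this relation between load and number of queues is forced by the protocol.

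## 3 Instability of the Slotted-Aloha Protocol with a Few Bursty Queues

We say that queue $j$ has *batch size* $B\in\{1,2,\dots\}$ if $\Lambda_j^n=B$ with probability $\lambda_j/B$ and $\Lambda_j^n=0$ otherwise. Batch size $1$ means Bernoulli arrivals.

**Theorem 3.1** *Let $0<\alpha\le\beta<1$. There is a constant $a_1=a_1(\alpha,\beta)<\infty$ with the following property. Suppose that $J\ge2$, that $\alpha\le\bar p_j\le\beta$ for all $j$, that $\lambda\in[0,1]^J$, and that, with the queues in rank order,*

$$\frac1J\sum_{j=1}^J\rho_j\ge a_1\,\varphi_J(\beta).$$

*Then there are batch sizes $B_1,\dots,B_J$ for which $Q_1^n\to\infty$ in probability, so that $\lambda\notin\mathcal I$. At most $\sqrt{2\ln J/\ln(1/\beta)}$ of the $B_j$ differ from $1$.* ∎

We first describe the mechanism informally, for equal attempt probabilities and loads $\rho_j=c$. While a queue with very large batches is backlogged, it multiplies the effective load of the queues before it by $1/\bar p$. Suppose that the higher load overloads all but the last $g$ queues. The bursts then jam the system for a fraction of time of order at least $c\bar p^{\,g}$.

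The backlog left by a jam is cleared one queue after another, and each queue prolongs the disturbance by a factor of about $e^{cp}$. After $O(g/c)$ queues, no time is left. So at load $c$, all but the last $O(g/c)$ queues are overloaded. The proof repeats this step on successively slower time scales.

### 3.1 The Minimal Stationary Regime

We recall the construction of Loynes [11]. Extend the inputs to all integer times, and start $\mathcal S(A)$ at time $-n$ with the unsaturated queues empty. By Lemma 2.1, the state at time $l$ increases with $n$ to a limit $Z^l\in(\mathbb Z_+\cup\{\infty\})^J$. The sequence $\{Z^l\}$ is stationary and satisfies (1), and $Z^l$ depends only on the inputs before time $l$. We write $Z=Z^0$.

The event $\{Z_j=\infty\}$ is shift invariant, so it has probability $0$ or $1$. In the second case we say that queue $j$ *diverges in* $\mathcal S(A)$. This is equivalent to $Q_j^n\to\infty$ in probability from the empty start, and hence from every start. If a queue diverges in $\mathcal S(\emptyset)$, the original system is unstable.

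**Lemma 3.1** *Let the queues be in rank order, and let $A\cap[m]=\emptyset$. If $\rho_m>G(A)$, then queues $1,\dots,m$ diverge in $\mathcal S(A)$, whatever the arrival distributions.*

*Proof:* While all queues in $[m]$ are non-empty, the departures from $j\in[m]$ are bounded by

$$I_j^n=Y_j^n\prod_{k\in(A\cup[m])\setminus\{j\}}(1-Y_k^n).$$

Since $x_j\ge x_m>G(A\cup[m])$, we have $\mathsf EI_j^n<\lambda_j$. The $m$ random walks with increments $\Lambda_j^n-I_j^n$ therefore tend to infinity. For some $M$, they all stay above $-M$ with positive probability.

From the empty start, all queues in $[m]$ simultaneously reach length at least $M$ with positive probability. Hence they all tend to infinity with positive probability, and the zero-one law completes the proof. ∎

It is convenient to rescale the queue lengths as $V_j=\bar p_jQ_j/p_j$. Let $S$ be the set of non-empty queues, including the saturated ones. For a finite queue $j$, (1) gives

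$$\mathsf E\big(V_j^{n+1}-V_j^n\mid Q^n\big)=x_j-G(S)\,\mathbb I\{j\in S\}.\tag{5}$$

Thus all non-empty queues are drained at the same rescaled rate.

**Lemma 3.2** *Let queues $j,j+1\notin A$ have Bernoulli arrivals, with $x_j>x_{j+1}$. For every $M\ge0$ and $\epsilon>0$ there is $M'\ge0$, depending only on $M$, $\epsilon$ and the parameters of these two queues, such that in $\mathcal S(A)$ started empty,*

$$\mathsf P\big(V_{j+1}^n>M',\ V_j^n-V_{j+1}^n\le M\big)\le\epsilon\qquad\text{for all }n.$$

*In particular, if queue $j+1$ diverges, then so does queue $j$.*

*Proof:* Let $W=V_j-V_{j+1}$ and $\delta=x_j-x_{j+1}$. The increments of $W$ are bounded in absolute value by $L=\bar p_j/p_j+\bar p_{j+1}/p_{j+1}$. By (5), their conditional mean is at least $\delta$ whenever $Q_{j+1}>0$. Let $\xi^l$ be the increment $W^{l+1}-W^l$ minus its conditional mean, so that $|\xi^l|\le2L$.

Suppose that $V_{j+1}^n>M'$, and let $n-a-1$ be the last time before $n$ at which queue $j+1$ was empty. Then $a+1\ge Q_{j+1}^n>M'p_{j+1}/\bar p_{j+1}$. Since $W^{n-a-1}\ge0$,

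$$W^n\ge-L+\delta a+\sum_{l=n-a}^{n-1}\xi^l.$$

When $M'$ is large, $W^n\le M$ forces the last sum to be at most $-\delta a/2$. For each fixed $a$, the Azuma–Hoeffding inequality bounds the probability of this by $\exp(-\delta^2a/(32L^2))$. The sum of these bounds over the possible $a$ tends to zero as $M'\to\infty$, uniformly in $n$.

If queue $j+1$ diverges, we conclude that $\limsup_n\mathsf P(V_j^n\le M)\le\epsilon$ for all $M$ and $\epsilon$. Hence queue $j$ diverges. ∎

### 3.2 The Effect of One Bursty Queue

For $j<J$, define

$$\delta_j=\frac{x_j-x_{j+1}}{G([j])}=\rho_j-\bar p_{j+1}\rho_{j+1}.$$

The next proposition replaces a saturated queue by a queue with large batches.

**Proposition 3.1** *Let $1\le m<\ell<h\le J$, with $h\notin A$, $A\cap[\ell]=\emptyset$ and $0<\lambda_h\le1$. Fix the arrival distributions of the queues outside $A\cup\{h\}$. Suppose that queues $1,\dots,\ell$ are Bernoulli with $x_1>\dots>x_\ell$, and that queue $\ell$ diverges in $\mathcal S(A\cup\{h\})$. If*

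$$\frac1{G(A)}\sum_{j=m}^{\ell-1}\delta_j>\ln\frac1b,\qquad\text{where }b=\min\Big\{1,\frac{x_h}{G([\ell])}\Big\},\tag{6}$$

*then queue $m$ diverges in $\mathcal S(A)$ whenever the batch size $B$ of queue $h$ is sufficiently large.*

*Proof:* Fix $\epsilon>0$. Constants implicit in $O(\epsilon)$ will depend only on $J$, $p$ and $\lambda$, and not on $\epsilon$ or $B$.

Put $M_1=0$. For $1\le j<\ell$, let $M_{j+1}$ be the value $M'$ that Lemma 3.2 gives for $M=M_j$. Next choose $n_*$ such that $\mathcal S(A\cup\{h\})$, started empty, satisfies $\mathsf P(V_\ell^{n_*}\le M_\ell)\le\epsilon$. None of these choices depends on $B$. Let $B\ge n_*/\epsilon$.

Suppose that queue $m$ does not diverge in $\mathcal S(A)$. By Lemma 3.2, none of the queues $m,\dots,\ell$ diverges. We work in the stationary regime $Z$ of $\mathcal S(A)$, with $V_j=\bar p_jZ_j/p_j$, and define

$$E_j=\{V_j>M_j\}\quad(j\le\ell),\qquad N_j=\{V_j-V_{j+1}>M_j\}\subseteq E_j\quad(m\le j<\ell).$$

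The approximations to $Z$ increase, and they are eventually constant in every finite coordinate. Lemma 3.2 and Fatou's lemma therefore give

$$\mathsf P(E_{j+1}\setminus E_j)\le\epsilon\quad(1\le j<\ell),\qquad\mathsf P(E_{j+1}\setminus N_j)\le\epsilon\quad(m\le j<\ell).\tag{7}$$

Since $E_i$ implies that queue $i$ is non-empty, the first of these bounds yields

$$\mathsf P\big(E_j,\ [j]\not\subseteq S\big)\le J\epsilon\qquad(j\le\ell).\tag{8}$$

**A lower bound on $\mathsf P(E_\ell)$.** The probability that queue $h$ receives a batch in slots $-n_*,\dots,-1$ is at most $n_*/B\le\epsilon$. If it receives none and $Z_h>0$, then it was non-empty throughout these slots. The other queues then evolved as in $\mathcal S(A\cup\{h\})$, so they dominate the copy of that system started empty at time $-n_*$. Hence

$$\mathsf P(Z_h>0,\ E_\ell^c)\le2\epsilon.\tag{9}$$

If queue $h$ diverges, then $\mathsf P(Z_h>0)=1$. Otherwise $V_h$ is a finite stationary sequence with bounded increments, so its mean increment is zero. In that case (5), (8) and (9) give

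$$x_h=\mathsf E\big(G(S)\,\mathbb I\{Z_h>0\}\big)\le G([\ell])\,\mathsf P(Z_h>0)+(J+2)\epsilon.$$

In both cases $\mathsf P(Z_h>0)\ge b-O(\epsilon)$. By (9),

$$\mathsf P(E_\ell)\ge b-O(\epsilon).\tag{10}$$

**An upper bound on $\mathsf P(E_\ell)$.** Fix $m\le j<\ell$, and let $W=V_j-V_{j+1}$. The sequence $(W-M_j)^+$ is finite and stationary with bounded increments, so its mean increment is zero. By convexity, that increment is at least $\mathbb I\{N_j\}$ times the increment of $W$. Queue $j$ is non-empty on $N_j$. Thus (5) and (8) give

$$\begin{aligned}(x_j-x_{j+1})\,\mathsf P(N_j)&\le\mathsf E\big(G(S)\,\mathbb I\{N_j,\ Z_{j+1}=0\}\big)\\&\le G(A)G([j])\,\mathsf P(N_j,\ Z_{j+1}=0)+J\epsilon.\end{aligned}$$

Queue $j+1$ is non-empty on $E_{j+1}$, so by (7),

$$\mathsf P(N_j,\ Z_{j+1}=0)\le\mathsf P(N_j)-\mathsf P(E_{j+1})+\epsilon.$$

Combining these inequalities, we obtain

$$\mathsf P(E_{j+1})\le\Big(1-\frac{\delta_j}{G(A)}\Big)\mathsf P(N_j)+O(\epsilon)\le e^{-\delta_j/G(A)}\,\mathsf P(E_j)+O(\epsilon).$$

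Iterating from $\mathsf P(E_m)\le1$ and using (10) gives

$$b\le\exp\Big(-\frac1{G(A)}\sum_{j=m}^{\ell-1}\delta_j\Big)+O(\epsilon).$$

This contradicts (6) if $\epsilon$ was chosen small enough. ∎

### 3.3 Proof of Theorem 3.1

*Proof:* Put

$$C=\frac{4+\ln(1/\alpha)}{1-\beta},\qquad C'=\frac32+\frac{\ln(3C)}{\ln(1/\beta)},\qquad a_1=8\beta^{-1-C'}.$$

If some $\rho_j>1$, then Lemma 3.1 with $A=\emptyset$ proves the theorem with all $B_j=1$. We therefore assume that every $\rho_j\le1$.

For a fixed batch size, the arrivals are stochastically increasing in their rate. By Lemma 2.1, it suffices to treat the reduced rates $(1-j/(2J))\lambda_j$, and we use these from now on. The queues remain in rank order, and the positive ranks are now strictly decreasing. The new average load $c$ satisfies $\frac12a_1\varphi_J(\beta)\le c\le1$.

**Scales.** Let $k\ge1$ be the least integer with $\beta^k<c/4$. Then $\beta^k\ge\beta c/4\ge\beta^{-C'}\varphi_J(\beta)$, which is equivalent to

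$$k+C'\le\sqrt{\frac{2\ln J}{\ln(1/\beta)}}.\tag{11}$$

Define

$$\mu_k=2k+1,\qquad\mu_i=C\beta^{-(k-i)}\mu_{i+1}\quad(0\le i<k).$$

By (11),

$$\mu_0\le(3C)^k\beta^{-k(k+1)/2}=\beta^{k}\beta^{-k^2/2-C'k}\le\beta^kJ<cJ/4.\tag{12}$$

**Choice of the bursty queues.** Let $d$ maximize $\sum_{j\le d}(\rho_j-c/2)$ over $0\le d\le J$. The maximum is at least $cJ/2$, so $d\ge1$. Put $\sigma(m)=\sum_{j=m}^d\rho_j$. The choice of $d$ gives

$$\sigma(1)\ge cJ/2,\qquad\sigma(m)\ge\tfrac c2(d-m+1)\quad(1\le m\le d).\tag{13}$$

In particular $\rho_d\ge c/2$, and so $x_1>\dots>x_d>0$.

For $0\le i\le k$, let $\ell_i$ be the largest $m\le d$ with $\sigma(m)\ge\mu_i$. It exists by (12) and (13). Since the loads are at most $1$, we have $\ell_0<\dots<\ell_k\le d-2k$. Also $\sigma(\ell_i+1)<\mu_i$, which together with (13) gives

$$\mu_i\le\sigma(\ell_i)<\mu_i+1,\qquad d-\ell_i<2\mu_i/c.\tag{14}$$

Let $A_i=\{d-i+1,\dots,d\}$, with $A_0=\emptyset$. Give every queue outside $A_k$ Bernoulli arrivals. We choose the remaining batch sizes by downward induction on $i$, so that *queue $\ell_i$ diverges in $\mathcal S(A_i)$*.

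**The case $i=k$.** Some $m$ with $\ell_k\le m\le d-k$ has $\rho_m>c/4$. Indeed, if there were none, (13) would give

$$\sigma(\ell_k)\le k+\tfrac c4(d-\ell_k+1)\le k+\tfrac12\sigma(\ell_k),$$

contrary to $\sigma(\ell_k)\ge2k+1$. For this $m$ we have $\rho_m>\beta^k\ge G(A_k)$. By Lemma 3.1, queue $\ell_k$ diverges in $\mathcal S(A_k)$.

**The step from $i+1$ to $i$.** The distributions outside $A_{i+1}$ have already been chosen. We apply Proposition 3.1 with $A=A_i$, $h=d-i$, $\ell=\ell_{i+1}$ and $m=\ell_i$. Only (6) remains to be checked.

Since $x_h\ge x_d=\rho_dG([d])$, we have $b\ge\frac c2\alpha^{d-\ell}$. By (14) and the inequality $2/c<\beta^{-k}/2$,

$$\ln\frac1b\le\frac{2\mu_{i+1}}c\Big(1+\ln\frac1\alpha\Big)<\frac12\Big(1+\ln\frac1\alpha\Big)\beta^{-k}\mu_{i+1}.$$

On the other hand, (14) gives

$$\begin{aligned}\sum_{j=m}^{\ell-1}\delta_j&=\rho_m+\sum_{m<j<\ell}p_j\rho_j-\bar p_\ell\rho_\ell\\&\ge(1-\beta)\big(\sigma(m)-\sigma(\ell)\big)-1\\&\ge(1-\beta)\mu_i-3\mu_{i+1}\\&\ge\Big(1+\ln\frac1\alpha\Big)\beta^{-(k-i)}\mu_{i+1}.\end{aligned}$$

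As $G(A_i)\le\beta^i$, condition (6) holds. Hence queue $\ell_i$ diverges in $\mathcal S(A_i)$ for a sufficiently large batch size $B_{d-i}$, which we now fix.

At $i=0$, queue $\ell_0$ diverges in the original system. By Lemma 3.2, so does queue $1$. Only the $k$ queues in $A_k$ can have batch sizes other than $1$, and (11) gives the stated bound on $k$. ∎

### 3.4 Remarks on the Linear Sufficient Condition

Let $\mathcal O$ be the set of $\lambda$ whose loads, in some rank order, are all at most $1$. By Lemma 3.1, $\mathcal O$ contains the stability region for every choice of arrival distributions. Outer bounds of this kind go back to [5]. Define

$$c_J=\sup\{c:\ c\,\mathcal O\subseteq\mathcal I\},\qquad\Gamma_J=\inf\{\Gamma:\ \mathcal I\subseteq\Gamma\,\mathcal C\}.$$

Thus $c_J$ is the best fraction of the outer bound that a rate-only condition can guarantee. Similarly, $\Gamma_J$ is the largest factor by which such a condition can improve on (2) along a ray.

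**Corollary 3.1** *Let $J\ge2$ and $0<\alpha\le\bar p_j\le\beta<1$ for all $j$.*

(i) *We have $a_0\,\varphi_J(\alpha)\le c_J\le a_1\,\varphi_J(\beta)$.*

(ii) *If every $p_j=p$, then, with $\alpha=\beta=\bar p$,*

$$p\,a_0\,J\varphi_J(\bar p)\le\Gamma_J\le a_1\,J\varphi_J(\bar p).$$

*Proof:* Note first that $\mathcal I\subseteq\mathcal O\subseteq[0,1]^J$.

The lower bound in (i) is Theorem 2.1. For the upper bound, take $\lambda_j=c\,p_jG([j-1])$. This vector is in rank order and has all loads equal to $c$. It belongs to $c\,\mathcal O$, and by Theorem 3.1 it does not belong to $\mathcal I$ when $c\ge a_1\varphi_J(\beta)$.

For (ii), let $\lambda\in\mathcal I$ and use rank order. Each left side of (2) is at most $\sum_j\rho_j$, which is less than $a_1J\varphi_J(\bar p)$ by Theorem 3.1. This proves the upper bound.

For the lower bound, take $\lambda_j=c\,p\bar p^{\,j-1}$ with $c=a_0\varphi_J(\bar p)$. This vector belongs to $\mathcal I$ by Theorem 2.1. Under any renumbering $\eta$, the left side of (2) for $m=1$ is at least

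$$\sum_{j=1}^J\lambda_{\eta_j}\bar p^{\,-(j-1)}\ge cpJ,$$

by the inequality of arithmetic and geometric means. Hence $\lambda\notin\Gamma\,\mathcal C$ for $\Gamma\le cpJ$. ∎

**Remarks:**

1. The approximate region of [6] consists of the vectors that lie below some vector with coordinates $u_jp_j\prod_{k\ne j}(1-u_kp_k)$, where $u\in[0,1]^J$ and some $u_j=1$. For $p_j=p$, take $u_j=\bar p^{\,j-1}$. The product is then at least $e^{-1/\bar p}$, so the region contains $(c\,p\bar p^{\,j-1})_j$ for every $0<c<e^{-1/\bar p}$ and every $J$. By Theorem 3.1, for fixed $p$ this approximation can be too optimistic by an unbounded factor, even with independent streams. There is no conflict with [6], whose theorem assumes attempt probabilities of order $1/J$.

2. Our constants are not optimized, and they deteriorate as the attempt probabilities approach $0$ or $1$. Theorem 2.1 supplements (2), improving on it for large $J$ when many queues have comparable loads. When $\sum_jp_j$ is bounded, (2) is already within the constant factor $1+\sum_jp_j$ of $\mathcal O$.

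## 4 Conclusion

For independent batch arrivals and a fixed common attempt probability, we have determined, up to constant factors, how much of the outer bound can be certified stable from the rates alone. The fraction $1/J$ given by the linear condition of [7] can be raised to order $\exp(-\sqrt{2\ln(1/\bar p)\ln J})$ and no further. Both proofs use about $\sqrt{2\ln J/\ln(1/\bar p)}$ scales. In the stability proof these organize the sets of saturated queues, and in the instability proof each scale is realized by one bursty queue.

Two questions remain open. For unequal attempt probabilities, our two bounds have different constants in the exponent. Also, the batch sizes in Theorem 3.1 are chosen by a limiting argument, and it would be of interest to know how large they must be.
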